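# The Generic Correspondence of Efficient Faces in Multiple Objective Convex Programs with Partially Perturbed Criterion Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson proved that when linear criteria are maximized over a convex set, the maximal efficient faces of the decision and outcome sets correspond one-to-one. This article extends the correspondence to non-maximal faces, for concave criteria and almost all linear perturbations of some of them. Suppose that $k<p$ of the $p$ criteria are held fixed and that linear terms are added to the others. For almost every choice of these terms, the correspondence preserves inclusion and dimension and covers all efficient faces if $k\le1$, and all properly efficient faces if $k=2$. If $k\ge3$, it covers the faces belonging to all positive weight vectors outside a set of zero $(k-2)$-dimensional Hausdorff measure. The decision set is an arbitrary convex set in $\mathbb R^n$, and for nonlinear criteria faces are defined through the hypograph. Examples with linear criteria and compact decision sets show that both thresholds and the exponent $k-2$ are sharp.

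**Key words:** Multiple objective programming, efficient faces, collapsing, linear perturbations, Sard's theorem.

## 1. Introduction

A multiple objective convex program asks for the efficient points of a vector $f=(f_1,\dots,f_p)$ of real-valued concave criteria on a nonempty convex set $X\subseteq\mathbb R^n$. We write it as problem (MCC),

$$\text{VMAX: } f(x),\quad\text{subject to }x\in X.$$

A decision $\bar x\in X$ is *efficient* if no $x\in X$ has $f(x)\ge f(\bar x)$ and $f(x)\ne f(\bar x)$. Let $X_E$ be the set of efficient decisions, let $Y_E=f(X_E)$, and let

$$Y^{\le}=\{y\in\mathbb R^p\mid y\le f(x)\text{ for some }x\in X\}.$$

Methods that work in outcome space compute $Y_E$, so it matters how much of the structure of $X_E$ can be recovered from $Y_E$.

For linear criteria $f(x)=Dx$, Benson [1, Theorem 4.4] showed that $D$ matches the *maximal* efficient faces of $X$ one-to-one with those of $D[X]$. Dauer and Gallagher [3] had obtained the polyhedral case. Matched faces may differ in dimension, and smaller faces may have no partner, a phenomenon studied under the name *collapsing* [1, 2]. In [1, Example 3.2], for instance, there are $3^n$ efficient faces in decision space and three in outcome space.

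Later work has obtained regularity from generic data. Hamada *et al.* [9] and Hamada and Ichiki [10] show, under dimension restrictions, that generic linear perturbations of all criteria of a smooth, strongly convex problem make its efficient sets simplicial. Strong convexity already excludes efficient decisions with equal outcomes. Klemenc and Scagliotti [11] prove that almost every weighted sum has at most one optimal outcome, which does not settle uniqueness of the decision for every efficient outcome.

In this article we replace $f$ by $f^A(x)=f(x)+Ax$, where the first $k<p$ rows of $A$ are zero. The first $k$ criteria may be regarded as known exactly. Our main result, Theorem 4.1, states that for almost every such $A$, the correspondence preserves inclusion and dimension and extends

- to all efficient faces, if $k\le1$;
- to all properly efficient faces, if $k=2$;
- to the faces belonging to all positive weights outside a set of zero $(k-2)$-dimensional Hausdorff measure, if $k\ge3$.

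We assume no closedness, boundedness, smoothness or strict concavity. Benson's examples show that "almost every" cannot be replaced by "every." Our examples show that the first statement fails for $k=2$, that the second fails for $k\ge3$, and that the exponent in the third cannot be lowered.

The closest earlier results belong to convex geometry. Ewald, Larman and Rogers [4] proved that the directions of segments on the boundary of a convex body form a null set; see [6] for a refinement. Larman and Rogers [12] proved the analogue within a fixed hyperplane, for segments outside the two supporting hyperplanes parallel to it. The cases $k=0,1$ of our theorem can be derived from these results. The main contribution is the range $k\ge2$, where the covering estimate that suffices for $k\le1$ gives only a finite bound instead of zero.

Our tool is a Sard-type theorem for differences of convex functions, Theorem 3.1. Versions of its planar case, which goes back to Landis, appear in [14, 16]. Its conclusion has the form of Dubovitskii's theorem; see [8]. From [4] we take the ideas of comparing two parallel sections and covering by caps, with the help of Macbeath's regions [13]. Pavlica and Zajíček [15] connected boundary segments with tangent hyperplanes of differences of convex functions, and also studied directions parallel to a fixed subspace. We know of no earlier proof of Theorem 3.1 in its full range, although we have not been able to compare it with the full text of [15].

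Section 2 sets up faces for concave criteria. Section 3 bounds the set of weights at which decisions can share an outcome. Section 4 contains the main theorem and the examples, and Section 5 gives conclusions. The longer proofs are in the Appendix.

## 2. Notation and Preliminaries

Faces are understood to be nonempty. A face is *efficient* if all its points are. We use three results of [1], valid for a linear map $D$ on any nonempty convex set $X$ in a Euclidean space.

- **(B1)** The efficient outcome set is a union of faces of $D[X]$ (Theorem 3.1 and Corollary 3.1).
- **(B2)** The pre-image in $X$ of a face of $D[X]$ is a face of $X$ (Theorem 3.4).
- **(B3)** $F\mapsto D[F]$ is a bijection between the maximal efficient faces of $X$ and those of $D[X]$ (Theorems 4.2–4.4).

To apply them to problem (MCC), let

$$\hat X=\{(x,y)\mid x\in X,\ y\le f(x)\}.$$

The *lifted problem* maximizes the linear criteria $(x,y)\mapsto y$ over this convex set. Its outcome set is $Y^\le$, and its efficient set is the graph of $f$ over $X_E$.

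DEFINITION 2.1. An *$f$-face* of $X$ is a nonempty convex set $F\subseteq X$ on which $f$ is affine, with the following property: if $f$ is affine on a closed segment of $X$ whose relative interior meets $F$, then that segment lies in $F$.

Adding a linear map to $f$ does not change the $f$-faces. If $f=D$ is linear, they are the faces of $X$. In that case the efficient faces of $Y^\le$ are also those of $D[X]$, because a segment in $Y^\le$ with an efficient relative interior point has efficient endpoints.

PROPOSITION 2.1. *The faces of $\hat X$ contained in the graph of $f$ are exactly the graphs of $f$ over the $f$-faces. The map $F\mapsto f(F)$ is a bijection between the maximal efficient $f$-faces of $X$ and the maximal efficient faces of $Y^\le$.*

*Proof.* A subset of the graph is convex exactly when it lies over a convex set on which $f$ is affine. By concavity, a segment in $\hat X$ with a relative interior point on the graph lies entirely on the graph. These facts give the first assertion. The second is (B3) for the lifted problem. □

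Extensions of this kind were anticipated in [1]. The stronger property that we seek is the following.

DEFINITION 2.2. Let $S\subseteq Y_E$ be a union of faces of $Y^\le$. The correspondence is *full over $S$* when all of the following hold:

1. $f$ is injective on $f^{-1}(S)$.
2. $F\mapsto f(F)$ is a bijection from the $f$-faces contained in $f^{-1}(S)$ onto the faces of $Y^\le$ contained in $S$, and it preserves inclusion in both directions.
3. $f$ maps each such $F$ affinely and isomorphically onto $f(F)$. In particular, $\dim F=\dim f(F)$.

PROPOSITION 2.2. *Condition 1 implies conditions 2 and 3.*

*Proof.* Let $G\subseteq S$ be a face of $Y^\le$. By (B2), its pre-image $\hat G$ in $\hat X$ is a face. Since $G$ is efficient, $\hat G$ is the graph of $f$ over $f^{-1}(G)$. Thus $f^{-1}(G)$ is an $f$-face with image $G$, and by condition 1 the projection $\hat G\to G$ is an affine isomorphism.

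Conversely, let $F\subseteq f^{-1}(S)$ be an $f$-face. Choose $x$ in its relative interior and a face $G\subseteq S$ containing $f(x)$. The face $\hat G$ meets the relative interior of the graph over $F$, so it contains that graph [17, Theorem 18.1]. Hence $f(F)$ is a face of $G$, and therefore of $Y^\le$, and $f:F\to f(F)$ is an affine isomorphism. Injectivity of $f$ gives the remaining claims. □

Let $\Lambda=\{\lambda\in\mathbb R^p\mid\lambda\ge0,\ \sum_j\lambda_j=1\}$. For $\lambda\in\Lambda$, let $X_\lambda$ be the set of maximizers of $\langle\lambda,f\rangle$ on $X$. If $\lambda>0$, then $Y_\lambda=f(X_\lambda)$ is empty or an efficient exposed face of $Y^\le$, and $f^{-1}(Y_\lambda)=X_\lambda$. By Geoffrion's theorem [7], the set of *properly efficient* outcomes is

$$Y_{PE}=\bigcup_{\lambda>0}Y_\lambda .$$

We write $\mathcal H^s$ for Hausdorff measure. Since $\mathcal H^0$ is counting measure, an $\mathcal H^0$-null set is empty. The content $\mathcal H^s_\infty(N)$ is the infimum of $\sum_i(\operatorname{diam}U_i)^s$ over countable covers of $N$ by nonempty open sets. It is subadditive and has the same null sets as $\mathcal H^s$. The use of open covers gives the following property.

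**(S)** Suppose that the sets $N_j$ are uniformly bounded, and that every limit of points $z_j\in N_j$ along a subsequence belongs to $N$. Then $\limsup_j\mathcal H^s_\infty(N_j)\le\mathcal H^s_\infty(N)$.

## 3. Degenerate Weights

Let $k,m\ge0$ be integers, and put

$$d=k+m,\qquad L=\{0\}^k\times\mathbb R^m,\qquad s=\max\{k-2,0\}.$$

For finite convex functions $g,h$ on an open convex set $\Omega\subseteq\mathbb R^d$ and for $(w,c)\in L\times\mathbb R$, define

$$N_{g,h}(w,c)=\{z\in\Omega\mid w\in\partial g(z)-\partial h(z),\ \ g(z)-h(z)-\langle w,z\rangle=c\}.$$

THEOREM 3.1. *For Lebesgue almost every $(w,c)\in L\times\mathbb R$, we have $\mathcal H^s(N_{g,h}(w,c))=0$. In particular, if $k\le2$, then $N_{g,h}(w,c)$ is empty for almost every $(w,c)$.*

*Proof.* See Appendix.

For $0\le k<p$, let $\mathcal A_k$ be the space of $p\times n$ matrices whose first $k$ rows vanish, with its Lebesgue measure. We write $X_\lambda(A)$, $Y_E(A)$, and so on, for the sets associated with $f^A$.

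DEFINITION 3.1. A weight $\lambda\in\Lambda$ is *degenerate for $A$* when $f^A$ is not injective on $X_\lambda(A)$.

THEOREM 3.2. *Let $0\le k<p$. For almost every $A\in\mathcal A_k$, the degenerate weights with $(\lambda_{k+1},\dots,\lambda_p)\ne0$ form an $\mathcal H^s$-null set. If $k\le2$, there are no such weights.*

*Proof.* Fix a positive integer $\rho$, an index $i\le n$, and rationals $\sigma<\sigma'$. Let $K$ be the closure of $\hat X\cap[-\rho,\rho]^{n+p}$, where $\hat X$ is formed from the unperturbed $f$. Let $W(A)$ be the set of $z\in[0,\rho]^{p-1}$ for which the function $(x,y)\mapsto\langle(z,1),y+Ax\rangle$ has maximizers $(x,y)$ and $(x',y')$ on $K$ with

$$x_i=\sigma,\qquad x'_i=\sigma',\qquad y+Ax=y'+Ax'.\tag{1}$$

The graph of $W$ is closed. By (S), $A\mapsto\mathcal H^s_\infty(W(A))$ is upper semicontinuous, hence measurable. We show that it vanishes almost everywhere. We may assume that $K$ meets both hyperplanes $x_i=\sigma$ and $x_i=\sigma'$.

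Fix all columns of $A$ except the $i$th, which we call $a$. Let $A'$ be $A$ with this column replaced by zero. Define

$$g(z)=\max\{\langle(z,1),y+A'x\rangle\mid(x,y)\in K,\ x_i=\sigma\},$$

and define $h$ in the same way with $\sigma'$. These finite convex functions on $\mathbb R^{p-1}$ do not depend on $a$.

Let $z\in W(A)$. The points in (1) attain the maxima defining $g(z)$ and $h(z)$. Write $y+A'x=(u,\alpha)$ and $y'+A'x'=(v,\beta)$, with $\alpha,\beta\in\mathbb R$. Then

$$u\in\partial g(z),\quad v\in\partial h(z),\quad \alpha=g(z)-\langle u,z\rangle,\quad\beta=h(z)-\langle v,z\rangle.$$

By (1), $(u-v,\alpha-\beta)=(\sigma'-\sigma)a$. Consequently

$$W(A)\subseteq N_{g,h}\big((\sigma'-\sigma)a\big).$$

Theorem 3.1 with $m=p-1-k$ shows that $W(A)$ is $\mathcal H^s$-null for almost every $a$. By Fubini's theorem, it is null for almost every $A$.

Now let $\lambda$ be degenerate with $\lambda_p>0$. Choose distinct $x^0,x^1\in X_\lambda(A)$ with the same outcome. The segment joining $(x^0,f(x^0))$ to $(x^1,f(x^1))$ lies in $\hat X$. On it, $y+Ax$ is constant, and $\langle\lambda,y+Ax\rangle$ equals its maximum over $\hat X$. Some coordinate $x_i$ takes two rational values on this segment. For large $\rho$, it follows that $z=(\lambda_1,\dots,\lambda_{p-1})/\lambda_p$ belongs to one of the countably many sets $W(A)$ above.

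The map $z\mapsto(z,1)/(1+\sum_jz_j)$ is Lipschitz on $[0,\rho]^{p-1}$. Hence the degenerate weights with $\lambda_p>0$ are $\mathcal H^s$-null for almost every $A$. The same argument applies with any index $j>k$ in place of $p$. □

The same device extends the theorem of Larman and Rogers from hyperplanes to subspaces of codimension two.

COROLLARY 3.1. *Let $K\subset\mathbb R^{p+1}$ be compact and convex, and let $E$ be a linear subspace of codimension $k\le2$ and dimension at least two. For almost every $v\in E$, no segment of $K$ with direction $v$ lies in a supporting hyperplane whose normal is not orthogonal to $E$.*

*Proof.* Take $E=\{0\}^k\times\mathbb R^{p+1-k}$. By homogeneity, it suffices to consider $v=(a,1)$. Let $(\lambda,\lambda_{p+1})$ be the outer normal of such a hyperplane. It is orthogonal to $v$ but not to $E$, so $\lambda_j\ne0$ for some $k<j\le p$. Up to finitely many permutations and reflections of coordinates, and a positive factor, $\lambda=(z,1)$.

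The segment meets two sections of $K$ at rational heights $\sigma>\sigma'$. Let $g(z)$ and $h(z)$ be their support functions at $(z,1)$. As above, $z\in N_{g,h}((\sigma-\sigma')a)$, and Theorem 3.1 applies. □

## 4. Full Correspondence, Sharpness and Collapsing

By Proposition 2.1, the maximal efficient faces correspond for every $A$. For almost every $A$, much more is true.

THEOREM 4.1. *Let $X\subseteq\mathbb R^n$ be nonempty and convex, let $f_1,\dots,f_p$ be real-valued concave functions on $X$, and let $0\le k<p$. For almost every $A\in\mathcal A_k$, the problem with criteria $f^A$ has the following properties.*

*(a) If $k\le1$, the correspondence is full over $Y_E(A)$.*

*(b) If $k=2$, the correspondence is full over $Y_{PE}(A)$.*

*(c) If $k\ge3$, there is a set $\Lambda_A\subseteq\Lambda$ with $\mathcal H^{k-2}(\Lambda_A)=0$ such that the correspondence is full over $\bigcup\{Y_\lambda(A)\mid\lambda>0,\ \lambda\notin\Lambda_A\}$.*

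*Proof.* Each set named is a union of faces; for (a), apply (B1) to the lifted problem. By Proposition 2.2, only injectivity has to be proved.

Two decisions with the same outcome in $Y_\lambda(A)$ both lie in $X_\lambda(A)$. Thus (b) and (c) follow from Theorem 3.2, with $\Lambda_A$ the set of positive degenerate weights.

For (a), note that an efficient outcome is a boundary point of the convex set $Y^\le(A)$, whose outer normals are nonnegative. Hence two efficient decisions with the same outcome lie in a common set $X_\lambda(A)$ with $\lambda\in\Lambda$. When $k=0$, Theorem 3.2 completes the proof.

When $k=1$, the only weight not covered by Theorem 3.2 is $(1,0,\dots,0)$. Its solution set is the convex set $X^1$ of maximizers of $f_1$, which does not depend on $A$. An efficient decision lying in $X^1$ is efficient for $(f_2^A,\dots,f_p^A)$ on $X^1$. If $X^1\ne\emptyset$, apply the case $k=0$ to this problem. □

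COROLLARY 4.1. *Let $X$ be nonempty and convex, let $p\ge2$, and prescribe the first row of $D$. For almost every choice of the other rows, $F\mapsto D[F]$ is a bijection between all efficient faces of $X$ and all efficient faces of $D[X]$, preserving inclusion and dimension. No efficient face collapses, that is, none has a proper subface whose image has the same dimension as its own. If $p\ge3$ and two rows are prescribed, the same holds for properly efficient faces.*

*Proof.* Apply Theorem 4.1 to the prescribed rows, completed by zero rows. A proper subface has smaller dimension [17, Corollary 18.1.3], and these dimensions are preserved. □

COROLLARY 4.2. *If $X$ is compact and $f$ is continuous, then in each part of Theorem 4.1, $f^A$ is a homeomorphism from the pre-image of the stated outcome set onto that set.*

*Proof.* The map $f^A$ is closed, and so is its restriction to a full pre-image. This restriction is a continuous bijection. □

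REMARK 4.1. The proof of Theorem 3.2 varies one column at a time. Parts (b) and (c) therefore remain valid if any $k$ entries in each column of $A$ are fixed at zero, in rows that may depend on the column. With three criteria, perturbing one coefficient per variable almost always makes all properly efficient faces correspond.

We now show that Theorem 4.1 is sharp. The first example shows that part (a) fails for $k=2$.

EXAMPLE 4.1. Let $p\ge3$, and let $\gamma$ map $[0,\pi/2]$ continuously onto the unit sphere of $\mathbb R^{p-1}$. Let $X\subset\mathbb R^{p+1}$ be the compact convex hull of the points $(\cos\theta,\sin\theta,\pm\gamma(\theta))$, and let $f(x)=(x_1,x_2,0,\dots,0)$.

Take any $A\in\mathcal A_2$. The block formed by its last $p-2$ rows and last $p-1$ columns annihilates some $\gamma(\theta)$. Thus $f^A$ is constant on the segment $F$ joining the two points $(\cos\theta,\sin\theta,\pm\gamma(\theta))$.

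This segment is the face on which $x_1\cos\theta+x_2\sin\theta$ is maximal. Any decision that is at least as good in the first two criteria therefore lies in $F$, so $F$ is efficient. For *every* $A\in\mathcal A_2$, then, an efficient edge and its two endpoints have the same image.

The second example uses a function of the type introduced by Whitney [19].

LEMMA 4.1. *Let $k\ge3$ and $Q=[1,2]^k$. There is a compactly supported $C^2$ function $\phi$ on $\mathbb R^k$ such that, for every $c\in[0,1]$, the set*

$$S_c=\{u\in Q\mid\phi(u)=c,\ \nabla\phi(u)=0\}$$

*has Hausdorff dimension at least $k-2$.*

*Proof.* See Appendix.

EXAMPLE 4.2. Let $3\le k<p$ and $r=p-k$. Choose $M>0$ so that $\phi(u)-\frac M2|u|^2$ is strictly concave. In the variables $x=(u,\tau,t,\sigma)\in\mathbb R^k\times\mathbb R\times\mathbb R^{r-1}\times\mathbb R$, let $X$ be the compact convex hull of the points

$$\big(u,\ -\tfrac M2|u|^2+\sigma\phi(u),\ t,\ \sigma\big),\qquad u\in Q,\quad t\in[-1,1]^{r-1},\quad\sigma\in\{0,1\}.\tag{2}$$

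Take the linear criteria

$$f_j=u_j\ \ (j\le k),\qquad f_{k+j}=\tau-\tfrac\sigma2+t_j\ \ (1\le j<r),\qquad f_p=\tau-\tfrac\sigma2-\textstyle\sum_jt_j.$$

For $A\in\mathcal A_k$, write the last $r$ components of $f^A$ as $A_1u+A_2(\tau,t)+\sigma a$. At $A=0$ we have $A_1=0$, and $A_2$ is invertible. For $A$ near zero, define

$$\nu=A_2^{-\top}(1,0,\dots,0),\qquad(c,t^*)=-A_2^{-1}a.$$

At $A=0$ these are $\nu=(1/r,\dots,1/r)$, $c=\frac12$ and $t^*=0$. Hence, for all $A$ in a neighborhood of zero, we have $\nu>0$, $c\in[0,1]$, $t^*\in[-1,1]^{r-1}$, and $M\bar u-A_1^\top\nu>0$ for every $\bar u\in Q$.

For $\bar u\in S_c$, use the positive weight $\lambda=(M\bar u-A_1^\top\nu,\ \nu)$. Since $\langle\nu,a\rangle=-c$, the weighted sum is

$$M\langle\bar u,u\rangle+\tau-c\sigma.$$

On the points (2), for either value of $\sigma$, this is a strictly concave function of $u$ with maximum $\frac M2|\bar u|^2$ at $\bar u$. Therefore

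$$x^0=\big(\bar u,-\tfrac M2|\bar u|^2,0,0\big)\quad\text{and}\quad x^1=x^0+(0,c,t^*,1)$$

are both maximizers. They have the same outcome, because $A_2(c,t^*)+a=0$.

The point $\bar u$ is a locally Lipschitz function of the normalized weight. Consequently, for *every* $A$ near zero in $\mathcal A_k$, the positive degenerate weights have Hausdorff dimension at least $k-2$. Part (b) thus fails for $k\ge3$, and the exponent in part (c) cannot be lowered.

## 5. Conclusions and Open Questions

The number of unperturbed criteria determines how far the correspondence of maximal efficient faces can be guaranteed to extend under almost every linear perturbation of the others. It extends to all efficient faces with at most one such criterion, and to all properly efficient faces with two. With three or more, failure can persist on an open set of perturbations, but for almost every perturbation it is confined, among positive weights, to an $\mathcal H^{k-2}$-null set.

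Two questions remain. The first is to find the largest possible Hausdorff dimension of the exceptional set of matrices when $k=2$. The second is to find useful tests that certify full correspondence for a given nonpolyhedral problem.

## 6. Appendix

### Proof of Theorem 3.1

If $d=0$, then $N_{g,h}(0,c)$ is empty for all but one $c$. Assume that $d\ge1$. Let $P$ be the projection onto the first $k$ coordinates, so that $L=\ker P$. Let $B$ be the closed unit ball of $\mathbb R^d$ and $U$ its interior. We write $\partial_\varepsilon$ for the $\varepsilon$-subdifferential.

For compact $Z\subset\Omega$, put

$$\Psi(g,h;Z)=\int_{L\times\mathbb R}\mathcal H^s_\infty\big(N_{g,h}(w,c)\cap Z\big)\,dw\,dc.$$

The integrand is upper semicontinuous by (S). We must prove that $\Psi=0$. Near a compact subset of its open domain, a convex function agrees with a Lipschitz convex function on $\mathbb R^d$. We may therefore assume that $g$ and $h$ are Lipschitz on $\mathbb R^d$.

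Let $\mathcal C$ be the set of pairs of convex functions from $U$ to $[0,1]$, and define $\Psi_0=\Psi(\cdot,\cdot\,;\frac12B)$ on $\mathcal C$. Subgradients on $\frac12B$ have norm at most $2$. The integrand is thus at most $1$ and vanishes unless $|w|\le4$ and $|c|\le3$. Hence $\Psi_0$ is bounded on $\mathcal C$. By (S) and Fatou's lemma, it is upper semicontinuous under locally uniform convergence.

**Caps.** Fix $g$, $h$ and $Z$. Discarding points that contribute nothing leaves a compact set, so we may assume that $Z\ne\emptyset$ and that $\partial g(z)-\partial h(z)$ meets $L$ for every $z\in Z$. Put

$$H(z)=g(z)+h(z)+\tfrac12|z|^2,\qquad\Phi=H^*,\qquad\Gamma_z(\xi)=\Phi(\xi)+H(z)-\langle z,\xi\rangle.$$

The conjugate $\Phi$ is finite and continuously differentiable. The convex function $\Gamma_z$ is nonnegative and vanishes exactly on $\partial H(z)$. Every $\xi\in\mathbb R^d$ has a *representation*

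$$\xi=u+v+z',\qquad z'=\nabla\Phi(\xi),\quad u\in\partial g(z'),\quad v\in\partial h(z').$$

For any representation,

$$\Gamma_z(\xi)=\big[g(z)-g(z')-\langle u,z-z'\rangle\big]+\big[h(z)-h(z')-\langle v,z-z'\rangle\big]+\tfrac12|z-z'|^2.\tag{3}$$

All three terms are nonnegative, so

$$\Gamma_z(\xi)\le\varepsilon\quad\Longrightarrow\quad u\in\partial_\varepsilon g(z),\quad v\in\partial_\varepsilon h(z),\quad|z-z'|^2\le2\varepsilon.\tag{4}$$

For $0<\delta\le1$, define the *cap* $C(z)=\{\xi\mid\Gamma_z(\xi)\le\delta\}=\partial_\delta H(z)$. Adding subgradient inequalities shows that it contains

$$\partial_\delta g(z)+\partial h(z)+z,\qquad\partial g(z)+\partial_\delta h(z)+z,\qquad\partial H(z)+\sqrt\delta B.\tag{5}$$

By (4), all caps with $z\in Z$ lie in a closed ball $B_0$ independent of $\delta$.

Let $V(z)=C(z)-C(z)$. By John's ellipsoid theorem (see [18]), $C(z)$ contains a translate of $\frac1{2d}V(z)$, and there is an invertible matrix $T_z$ with

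$$V(z)\subseteq T_zB\subseteq\sqrt d\,V(z).\tag{6}$$

Multiplying $T_z$ on the right by an orthogonal matrix, we arrange that $T_zL=L$. Call $\xi$ *$\eta$-deep* in $C(z)$ if $\xi+\eta V(z)\subseteq C(z)$.

Below, $\kappa$ denotes constants depending only on $d$, $g$, $h$ and $Z$. We abbreviate $C(z_i)$, $V(z_i)$ and $T_{z_i}$ to $C_i$, $V_i$ and $T_i$.

LEMMA 6.1. *There are finitely many points $z_i\in Z$ such that the ellipsoids $Z_i=z_i+\frac\delta2T_i^{-\top}B$ cover $Z$ and, for each $\eta>0$, no point is $\eta$-deep in more than*

$$n(\eta)=(1+8\sqrt d/\eta^2)^d$$

*of the caps $C_i$. Moreover, $\sum_i|\det T_i|\le\kappa$.*

*Proof.* Choose $z_j\in Z\setminus\bigcup_{i<j}Z_i$ successively, for as long as possible. Suppose that $\xi$ is $\eta$-deep in $C_i$ for all $i$ in a nonempty set $I$. Let

$$M=\{e\mid\Phi(\xi+e)+\Phi(\xi-e)-2\Phi(\xi)\le2\delta\}.$$

We claim that

$$\eta V_i\subseteq M\subseteq2V_i\qquad(i\in I).\tag{7}$$

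The functions $\Phi$ and $\Gamma_{z_i}$ have the same second differences, which gives the first inclusion. If $e\in M$, then $\Gamma_{z_i}(\xi\pm e)\le4\delta$. For $\xi_i\in\partial H(z_i)$, both points $\xi_i+\frac14(\xi\pm e-\xi_i)$ then lie in $C_i$. Their difference is $e/2$, which proves the second inclusion.

Use the norm $\|y\|_M=\max_{e\in M}\langle y,e\rangle$. For $e\in\eta V_i$, convexity gives

$$\langle\nabla\Phi(\xi)-z_i,e\rangle\le\Gamma_{z_i}(\xi+e)-\Gamma_{z_i}(\xi)\le\delta.$$

By (7), $\|\nabla\Phi(\xi)-z_i\|_M\le2\delta/\eta$. On the other hand, for $i<j$ in $I$ we have $|T_i^\top(z_j-z_i)|>\delta/2$. By (6) and (7), this yields $\|z_j-z_i\|_M>\eta\delta/(2\sqrt d)$. Comparing volumes of balls in this norm gives $\#I\le n(\eta)$.

For $\eta_0=1/(4d)$, the $\eta_0$-deep points of $C_i$ include a translate of $\eta_0V_i$. Therefore

$$\eta_0^d\sum_i\operatorname{vol}V_i\le n(\eta_0)\operatorname{vol}B_0.$$

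Each $V_i$ contains $\sqrt\delta B$, so the selection stops. The last assertion follows from (6). □

**Rescaling.** Choose $u_i\in\partial g(z_i)$ and $v_i\in\partial h(z_i)$ with $w_i=u_i-v_i\in L$, and put $\xi_i=u_i+v_i+z_i$. For $\zeta\in U$ and $z=z_i+\delta T_i^{-\top}\zeta$, define

$$g_i(\zeta)=\frac{g(z)-g(z_i)-\langle u_i,z-z_i\rangle}\delta,\qquad h_i(\zeta)=\frac{h(z)-h(z_i)-\langle v_i,z-z_i\rangle}\delta.$$

LEMMA 6.2. *For every such $z$, we have $\partial H(z)\subseteq C_i$ and $\Gamma_z\le2\delta$ on $C_i$. Also, $(g_i,h_i)\in\mathcal C$.*

*Proof.* Put $e=z-z_i$. By (6), $\langle e,\xi-\xi'\rangle\le\delta|\zeta|$ for all $\xi,\xi'\in C_i$. Let $\xi\in\partial H(z)$. Then

$$\Gamma_{z_i}(\xi)=H(z_i)-H(z)+\langle\xi,e\rangle\le\langle\xi-\xi_i,e\rangle.$$

If the left side were $t\delta$ with $t>1$, then $\xi_i+(\xi-\xi_i)/t$ would lie in $C_i$. The right side would then be at most $t\delta|\zeta|<t\delta$, a contradiction. Hence $\xi\in C_i$.

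For $\xi'\in C_i$, it follows that

$$\Gamma_z(\xi')-\Gamma_{z_i}(\xi')=H(z)-H(z_i)-\langle e,\xi'\rangle\le\langle e,\xi-\xi'\rangle\le\delta.$$

This proves the bound on $C_i$. It also gives $\Gamma_z(\xi_i)\le\delta$, so $g_i(\zeta)+h_i(\zeta)\le1$ by (3). Both functions are nonnegative. □

Direct substitution shows that $z\in N_{g,h}(w,c)$ if and only if $\zeta\in N_{g_i,h_i}(\tilde w,\tilde c)$, where

$$w=w_i+T_i\tilde w,\qquad c=\delta\tilde c+g(z_i)-h(z_i)-\langle w,z_i\rangle.$$

Since $T_iL=L$, there is a $k\times k$ matrix $R_i$ with $PT_i=R_iP$. The change of variables on $L\times\mathbb R$ has Jacobian $\delta|\det T_i|/|\det R_i|$, where $\det R_i=1$ if $k=0$.

Because $T_iB\supseteq\sqrt\delta B$, all singular values of $T_i$ and $R_i$ are at least $\sqrt\delta$. In particular, $\zeta\mapsto z$ is $\sqrt\delta$-Lipschitz. Summing over the cover gives

$$\Psi(g,h;Z)\le\sum_i\delta^{1+s/2}\,\frac{|\det T_i|}{|\det R_i|}\,\Psi_0(g_i,h_i).\tag{8}$$

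If $k\le1$, the right side is at most $\kappa\delta^{1-k/2}$, which tends to zero. This proves the theorem for $k\le1$ and every $m$.

**The case $k\ge2$.** Here $1+s/2=k/2$ and $|\det R_i|\ge\|R_i\|\delta^{(k-1)/2}$. Thus (8) gives

$$\Psi(g,h;Z)\le\sum_i|\det T_i|\,\frac{\sqrt\delta}{\|R_i\|}\,\Psi_0(g_i,h_i),\qquad\frac{\sqrt\delta}{\|R_i\|}\le1.\tag{9}$$

This bound is finite, and we must improve it to zero. We fix $k$ and use induction on $m$. If $m\ge1$, assume that the theorem holds for $(k,m-1)$. In the next two lemmas, $g$ and $h$ denote arbitrary functions of the stated kind.

LEMMA 6.3. *Let $g,h,J$ be convex on an open convex set, and let $k<j\le d$. For almost every $(w,c)$, the set of $z\in N_{g,h}(w,c)$ at which the $j$th coordinate is nonconstant on $\partial J(z)$ is $\mathcal H^s$-null.*

*Proof.* Take $j=d$. By localization, assume that the functions are finite on $\mathbb R^d$. Write $z=(z',\tau)$ and $w=(w',w_d)$.

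For a positive integer $\rho$ and rationals $\alpha_1<\alpha_2$, let $Z'$ be the set of $z\in[-\rho,\rho]^d$ for which the last coordinates of the vectors in $\partial J(z)$ cover $[\alpha_1,\alpha_2]$. This set is compact. Countably many such sets cover the points in question, so it suffices to show that $\Psi(g,h;Z')=0$.

For convex $\psi$ on $\mathbb R^d$, define the finite convex function

$$\psi^\alpha(z')=\min_{|\tau|\le\rho}\,[\psi(z',\tau)-\alpha\tau].$$

If $(u',\alpha)\in\partial\psi(z',\tau)$ and $|\tau|\le\rho$, then $\tau$ attains this minimum and $u'\in\partial\psi^\alpha(z')$. In particular, on $Z'$,

$$\tau=\frac{J^{\alpha_1}(z')-J^{\alpha_2}(z')}{\alpha_2-\alpha_1}.$$

Thus $Z'$ lies on a locally Lipschitz graph over the variable $z'$.

Fix $w_d$, and let $z\in Z'\cap N_{g,h}(w,c)$. Write $w=u-v$ with $u\in\partial g(z)$ and $v\in\partial h(z)$. Choose $\gamma\in\partial J(z)$ so that $\alpha=u_d+\gamma_d$ is rational. The vectors $u+\gamma\in\partial(g+J)(z)$ and $v+\gamma\in\partial(h+J)(z)$ have last coordinates $\alpha$ and $\alpha-w_d$. It follows that

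$$z'\in N_{\hat g,\hat h}(w',c),\qquad\text{where }\ \hat g=(g+J)^\alpha,\quad\hat h=(h+J)^{\alpha-w_d}.$$

There are countably many $\alpha$. By the induction hypothesis, these points $z'$ form an $\mathcal H^s$-null set for almost every $(w',c)$. Their lifts to the graph are also null. Integrating in $w_d$ finishes the proof. □

Call a pair $(g,h)\in\mathcal C$ *$\varepsilon$-critical* if $\partial_\varepsilon g(\zeta)-\partial_\varepsilon h(\zeta)$ meets $L$ for every $\zeta\in U$.

LEMMA 6.4. *For every $\theta>0$ there is an $\varepsilon\in(0,1)$ such that $\Psi_0\le\theta$ for all $\varepsilon$-critical pairs.*

*Proof.* Suppose not. Take counterexamples with $\varepsilon\to0$, and pass to a locally uniform limit $(g,h)\in\mathcal C$. Upper semicontinuity gives $\Psi_0(g,h)\ge\theta$.

At each fixed $\zeta$, the $\varepsilon$-subgradients are bounded by $2/(1-|\zeta|)$. Hence $\partial g(\zeta)-\partial h(\zeta)$ meets $L$ for every $\zeta\in U$. In particular, $P\nabla(g-h)=0$ almost everywhere. Writing $\zeta=(\mu,t)\in\mathbb R^k\times\mathbb R^m$, we conclude that the locally Lipschitz function $g-h$ does not depend on $\mu$.

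Put $g_0(t)=g(0,t)$ and $h_0(t)=h(0,t)$. Then

$$J(\mu,t):=g(\mu,t)+h_0(t)=h(\mu,t)+g_0(t)$$

is convex. Identify $\mathbb R^m$ with $L$. Let $\zeta\in N_{g,h}(w,c)$, with $w=u-v$, $u\in\partial g(\zeta)$ and $v\in\partial h(\zeta)$. Choose $u_0\in\partial g_0(t)$ and $v_0\in\partial h_0(t)$. Both $u+v_0$ and $v+u_0$ belong to $\partial J(\zeta)$, and their difference lies in $L$.

If they are equal, then $w=u_0-v_0$ and $t\in N_{g_0,h_0}(w,c)$. By the case $k=0$, this confines $(w,c)$ to a null set. If they differ, then $m\ge1$ and some coordinate $j>k$ is nonconstant on $\partial J(\zeta)$. By Lemma 6.3, these points $\zeta$ form an $\mathcal H^s$-null set for almost every $(w,c)$.

Therefore $\Psi_0(g,h)=0$, a contradiction. □

**Completion of the proof.** Return to the functions in (9). Fix $\theta>0$ and take $\varepsilon$ from Lemma 6.4. By Lemma 6.1, the indices with $\|R_i\|>\delta^{1/4}$ contribute at most $\kappa\delta^{1/4}$ to (9). The indices for which $(g_i,h_i)$ is $\varepsilon$-critical contribute at most $\kappa\theta$. Let $I$ be the set of remaining indices.

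For $\rho\ge0$, let $E_\rho$ be the set of $\xi\in B_0$ having a representation with $|P(u-v)|\le\rho$. These sets do not depend on $\delta$. Since subgradients are bounded and subdifferential graphs are closed, they are compact and decrease to $E_0$ as $\rho\downarrow0$. Hence

$$\operatorname{vol}(E_\rho\setminus E_0)\to0\qquad\text{as }\rho\downarrow0.\tag{10}$$

Let $i\in I$, and take a representation $\xi=u+v+z'$ of a point of $C_i$. By (4) and (5), the points $u+v_i+z_i$ and $u_i+v+z_i$ lie in $C_i$. Thus $u-u_i$ and $v-v_i$ lie in $V_i\subseteq T_iB$. Since $P(u_i-v_i)=0$, we obtain $|P(u-v)|\le2\|R_i\|$. Therefore

$$C_i\subseteq E_{2\delta^{1/4}}.\tag{11}$$

Next choose $\zeta\in U$ such that $\partial_\varepsilon g_i(\zeta)-\partial_\varepsilon h_i(\zeta)$ misses $L$. Let $z=z_i+\delta T_i^{-\top}\zeta$, choose $\bar\xi\in\partial H(z)$, and put

$$C_i'=(1-\tfrac\varepsilon2)\bar\xi+\tfrac\varepsilon2C_i.$$

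By Lemma 6.2 and convexity, $C_i'\subseteq C_i$ and $\Gamma_z\le\varepsilon\delta$ on $C_i'$.

We claim that $C_i'$ misses $E_0$. Otherwise (4) gives $u\in\partial_{\varepsilon\delta}g(z)$ and $v\in\partial_{\varepsilon\delta}h(z)$ with $u-v\in L$. Then

$$T_i^{-1}(u-u_i)\in\partial_\varepsilon g_i(\zeta),\qquad T_i^{-1}(v-v_i)\in\partial_\varepsilon h_i(\zeta),$$

and their difference lies in $L$. This contradicts the choice of $\zeta$.

Set $\eta=\varepsilon/(8d)$. The set $C_i'$ contains a translate of $2\eta V_i$. It therefore contains a translate of $\eta V_i$ consisting of $\eta$-deep points of $C_i$. By (11) and Lemma 6.1,

$$\eta^d\sum_{i\in I}\operatorname{vol}V_i\le n(\eta)\operatorname{vol}\big(E_{2\delta^{1/4}}\setminus E_0\big).$$

By (6) and (10), the contribution of $I$ to (9) tends to zero with $\delta$. Hence $\Psi(g,h;Z)\le\kappa\theta$. Since $\theta$ is arbitrary, $\Psi(g,h;Z)=0$. This completes the induction, including its initial case $m=0$. □

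### Proof of Lemma 4.1

For $j\ge1$, put

$$q_j=2^{j+5},\qquad b_j=64q_j^2,\qquad n_j=q_j^k/b_j,\qquad\ell_j=\prod_{i\le j}(2q_i)^{-1},\qquad\beta_j=\prod_{i\le j}b_i^{-1},$$

and let $\ell_0=\beta_0=1$. Each $n_j$ is a positive integer.

Starting from $Q$, divide each cube of generation $j-1$ into $q_j^k$ equal cells. The closed cubes of side $\ell_j$ concentric with these cells form generation $j$. Within each parent, label them by $0,\dots,b_j-1$, using every label $n_j$ times.

Let $\chi$ be a smooth function supported in $(-1,1)^k$ and equal to $1$ near $[-\frac12,\frac12]^k$. Define

$$\phi_j(u)=\beta_j\sum_R\operatorname{label}(R)\,\chi\big((u-\operatorname{center}(R))/\ell_j\big),$$

where $R$ runs over generation $j$. The summands have disjoint supports, so

$$\|\phi_j\|_{C^2}=O(\beta_{j-1}\ell_j^{-2})=O(16^{-j}q_j^2)=O(4^{-j}).$$

Thus $\phi=\sum_j\phi_j$ is a compactly supported $C^2$ function.

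Write $c\in[0,1]$ as $\sum_jc_j\beta_j$, with integers $0\le c_j<b_j$. Consider the points that lie, for every $j$, in a cube of generation $j$ labeled $c_j$. At such a point, $\phi_j=c_j\beta_j$ and $\nabla\phi_j=0$ for all $j$, so the point belongs to $S_c$.

These points carry a probability measure giving mass $(n_1\cdots n_j)^{-1}$ to each cube of generation $j$ that contains one of them. A set with diameter in $[\ell_{j+1},\ell_j)$ meets at most one such cube. Moreover,

$$\log_2(n_1\cdots n_j)=\tfrac12(k-2)j^2+O(j),\qquad\log_2(1/\ell_{j+1})=\tfrac12j^2+O(j).$$

Hence, for every $0<\alpha<k-2$, each sufficiently small set has mass at most its diameter raised to the power $\alpha$. The mass distribution principle [5, Section 4.1] shows that $S_c$ has Hausdorff dimension at least $k-2$. □
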